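\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\Got{\hat G_{\mathrm{ot}}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}

\title{Minimax bounds for unpaired mapping estimation and the necessity of optimal transport in domain adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies which transformations between a source and a target domain can be undone without target labels. Optimal transport methods postulate that the transformation is a Monge mapping, that is, the gradient of a convex function. We prove that this postulate is forced. Up to a sign convention, a family of transformations with no preferred origin or axes admits a consistent adaptation algorithm if and only if all its members are Monge mappings. The same holds for every smooth family that contains the linear Monge mappings. We then quantify what is lost when the postulate fails. In large samples, the minimax error of such a family is the largest local rotation of its members, up to a factor that depends on their condition number but not on the dimension. The optimal assignment attains this error without knowing the family. Matching upper and lower generalization bounds for domain adaptation follow.
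\end{abstract}

\section{Introduction}

Optimal Transport (OT) singles out one of the many mappings that send a distribution to another. For the quadratic cost, Brenier \cite{brenier} showed that this Monge mapping is the gradient of a convex function, and such a gradient is determined by the two distributions \cite{brenier,mccann}. This makes it possible to learn a mapping from unpaired samples. It does not explain why the mapping of least cost should be the one to look for.

\paragraph{Optimal Transport in statistical learning.}
The estimation of Monge mappings is now well developed. Flamary, Lounici and Ferrari \cite{flf} obtained the rate $n^{-1/2}$ for linear mappings. Rates are also known for smooth mappings \cite{hr}, for plug-in estimators \cite{manole,bm} and for general classes of potentials \cite{divol}. These works take the Monge mapping as the quantity to be estimated. Here we estimate the transformation that actually produced the target data, which need not minimize any cost.

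\paragraph{Domain adaptation.}
Unsupervised Domain Adaptation (DA) seeks a classifier for an unlabeled target domain, given labels in a source domain. This is impossible without an assumption relating the two \cite{bendavid}. A common assumption is that the features undergo an unknown transformation while the labels are preserved. Matching the feature distributions determines this transformation only up to a measure-preserving map \cite{moriakov}. It must therefore be restricted to a model, or supplemented by information such as an aligned pair \cite{shrestha}.

\paragraph{Optimal Transport for Domain Adaptation (OTDA).}
Courty et al.\ \cite{courty} proposed the Monge mappings as a model and showed that OT recovers positive definite affine transformations. Early generalization bounds contained a divergence between the domains \cite{redko}. In \cite{flf} this term was removed for linear Monge mappings, which gives convergence to the Bayes risk. The choice of model is motivated there by a principle of least effort.

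Two questions remain. Could another model do as well? And should OT still be used when the transformation is not a Monge mapping? De Lara and Ganassali \cite{delara} stress that other matchings exist, such as triangular ones, and question the special status of OT. Luo and Zhang \cite{luo} describe costs for which a positive definite affine mapping is optimal. To our knowledge, no earlier result derives the Monge assumption from the possibility of adaptation, or compares OT with the best procedure for a model in which that assumption is false.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that a transformation which is not the gradient of a convex or concave function cannot be distinguished from one of its own mirror images. Thus, even if a distortion is known exactly and only its position and orientation are unknown, it can be undone for every source only if it is a Monge mapping up to sign. We also prove that every smooth identifiable extension of the linear model of \cite{flf} consists of Monge mappings.
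\item We determine the large-sample minimax error of every model that has no preferred coordinates, or that extends the linear one, up to a dimension-free factor. The optimal assignment attains it for all these models simultaneously.
\item We deduce a necessary and sufficient condition for consistent DA. We also give a generalization bound in which a local rotation replaces the divergence between domains, and show that no algorithm can avoid this term.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:main} treats identifiability and mapping estimation, and Section~\ref{sec:da} treats classification. Section~\ref{sec:ex} gives examples. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Definitions and notations.}
Throughout, $d\geq2$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\wedge$ for the minimum. A \emph{source} is a compactly supported probability measure $\mu$ on $\R^d$ other than a Dirac mass, and $r(\mu)$ is the radius of the smallest ball containing its support.

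A \emph{shift} is a bijection $T$ of $\R^d$ such that $T$ and $T^{-1}$ are locally Lipschitz. Its condition number is $\kappa(T)=\mathrm{Lip}(T)\,\mathrm{Lip}(T^{-1})\in[1,\infty]$. A \emph{Monge mapping} is a shift that is the gradient of a convex function. It is \emph{linear} if $T(x)=Ax+b$ with $A$ symmetric positive definite. A shift is \emph{strictly monotone} if $\langle T(x)-T(x'),x-x'\rangle>0$ for all $x\ne x'$, and \emph{reversing} if this quantity is negative for all $x\neq x'$.

\section{Monge mapping identifiability and minimax estimation}
\label{sec:main}

\paragraph{Models of shift.}
A \emph{model} is any nonempty set $\T$ of shifts. It is \emph{identifiable} if, for all $T,T'\in\T$ and every source $\mu$,
\[
T_\#\mu=T'_\#\mu\quad\Longrightarrow\quad T=T'\quad\mu\text{-a.e.}
\]
Two shifts are \emph{confounded} if $T_\#\mu=T'_\#\mu$ for some source $\mu$, although $T(x)\neq T'(x)$ for $\mu$-almost every $x$.

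A model is \emph{isotropic} if, together with $T$, it contains
\[
x\mapsto U\,T(U^\top x+a)+b\qquad\text{for all orthogonal $U$ and all }a,b\in\R^d .
\]
This says that the model does not depend on the origin in either domain, nor on the common orthonormal axes. An isotropic model contains all the \emph{mirror images} $\sigma'\circ T\circ\sigma$ of its members, where $\sigma$ and $\sigma'$ are reflections in two parallel hyperplanes.

\paragraph{Identifiable models.}
Isotropy refers to no cost and to no convexity. Nevertheless it leaves only one possibility.

\begin{theorem}\label{thm:mirror}
For every shift $T$, exactly one of the following holds:
\begin{enumerate}
\item[(a)] $T$ or $-T$ is a Monge mapping;
\item[(b)] $T$ is confounded with one of its mirror images.
\end{enumerate}
An isotropic model without reversing shifts is identifiable if and only if all its members are Monge mappings.
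\end{theorem}

A convention on the sign is unavoidable, since $\T$ is identifiable exactly when $-\T$ is. The next result replaces isotropy by the requirement that the model extend that of \cite{flf}.

\begin{theorem}\label{thm:linear}
Every $C^1$ shift that is not a Monge mapping is confounded with a linear Monge mapping. Hence a model of $C^1$ shifts that contains all linear Monge mappings is identifiable if and only if all its members are Monge mappings.
\end{theorem}

\paragraph{Estimation bounds for general mappings.}
A real shift is unlikely to be exactly a gradient, so we need a quantitative version of these results. At almost every $x$ the Jacobian has a polar decomposition $DT(x)=P(x)O(x)$, with $P(x)$ symmetric positive definite and $O(x)$ orthogonal. Define the \emph{local rotation}
\[
\rho(T)=\operatorname*{ess\,sup}_{x\in\R^d}\|O(x)-I\|\in[0,2].
\]
A locally Lipschitz field with symmetric Jacobian is a gradient, so $\rho(T)=0$ exactly when $T$ is a Monge mapping. Let $\rho(\T)$ and $\kappa(\T)$ be the suprema of $\rho(T)$ and $\kappa(T)$ over $\T$.

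We observe $X_1,\dots,X_n$ and $Z_j=T(X_j')$ for $1\le j\le n$, where all the $X_i$ and $X'_j$ are independent with law $\mu$. As in \cite{flf}, prediction requires bringing target points back to the source. For a possibly randomized estimator $\hat G$ of $T^{-1}$ and an independent $X\sim\mu$, define
\[
e_n(\hat G;\mu,T)=\frac{\big(\E\|\hat G(T(X))-X\|^2\big)^{1/2}}{r(\mu)},
\qquad
e_n^*(\T)=\inf_{\hat G}\ \sup_{T\in\T}\ \sup_\mu\ e_n(\hat G;\mu,T).
\]
The estimators in the infimum may depend on $\T$.

The OT estimator does not. To evaluate it at $z$, replace $Z_n$ by $z$ and choose a permutation $\tau$ uniformly among the minimizers of $\sum_j\|X_{\tau(j)}-Z_j\|^2$. Then set $\Got(z)=X_{\tau(n)}$. Its sampling error will be controlled by
\[
w_n=\sup_\mu\frac1{r(\mu)}\Big(\E\min_{\tau}\frac1n\sum_{j=1}^n\|X_{\tau(j)}-X'_j\|^2\Big)^{1/2}.
\]
By \cite[Theorem 1]{fg}, $w_n\to0$ in every dimension, and $w_n\le C_d\,n^{-1/d}$ for $d\geq5$.

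We consider models that satisfy one of two conditions:
\begin{enumerate}
\item[(H1)] $\T$ is isotropic and contains no reversing shift;
\item[(H2)] $\T$ contains every linear Monge mapping with condition number at most $\kappa(\T)$.
\end{enumerate}

\begin{theorem}\label{thm:minimax}
For every source $\mu$ and every shift $T$ with $\kappa(T)<\infty$,
\begin{equation}\label{eq:upper}
e_n(\Got;\mu,T)\le 4\kappa(T)\rho(T)+\sqrt{2\kappa(T)}\;w_n .
\end{equation}
If $\T$ satisfies (H1) or (H2), then for every $n$,
\begin{equation}\label{eq:lower}
e_n^*(\T)\geq\frac{\rho(\T)}{2\sqrt2},
\end{equation}
even if the estimator is given $\mu$. If moreover $\kappa=\kappa(\T)$ is finite, then
\begin{equation}\label{eq:oracle}
\sup_{T\in\T}\ \sup_\mu\ e_n(\Got;\mu,T)\le 12\,\kappa\; e^*_n(\T)+\sqrt{2\kappa}\;w_n .
\end{equation}
\end{theorem}

For affine shifts, the closed-form mapping studied in \cite{flf} has the same robustness.

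\begin{proposition}\label{prop:affine}
Let $T$ be an affine shift and let $\mu$ be a source with invertible covariance. Let $T_0$ be the linear Monge mapping that sends the mean and covariance of $\mu$ to those of $T_\#\mu$. Then
\[
\big(\E\|T_0^{-1}(T(X))-X\|^2\big)^{1/2}\le2\kappa(T)\rho(T)\,r(\mu).
\]
\end{proposition}

\subsection*{Comments}
\begin{itemize}
\item \textbf{Optimality under misspecification.} The model in \eqref{eq:oracle} may be finite-dimensional and may contain no Monge mapping at all. In large samples, knowing it improves on OT by a factor of at most $12\kappa$, in any dimension. We do not claim that this dependence on $\kappa$ is sharp.
\item \textbf{Statistical performance.} The term $w_n$ does depend on $d$, and smaller models can allow faster convergence. For instance, the estimator of \cite{flf} converges to $T_0$ at the rate $n^{-1/2}$ under the assumptions made there. No sample size lowers the error below \eqref{eq:lower}.
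\item \textbf{Role of the hypotheses.} Triangular shifts whose $i$th component increases in $x_i$ form an identifiable model, as one sees coordinate by coordinate. This model requires a known ordered system of axes. By Theorem~\ref{thm:mirror}, every alternative to OT must likewise single out some coordinates, apart from the choice of sign.
\item \textbf{Worst-case sources.} The bound \eqref{eq:lower} is a worst case over $\mu$, and particular sources can be easier. It still holds if sources are required to have a density. The hard sources may have a small radius. If the model is invariant under a change of unit, they can be rescaled to radius one.
\end{itemize}

\section{Domain adaptation generalization bounds}
\label{sec:da}

We now add labels $Y\in\{-1,1\}$. A source problem is a pair $(\mu,\eta)$, where $X\sim\mu$ and $\eta(x)=\E[Y\mid X=x]$. The target distribution is the law of $(T(X),Y)$. The excess misclassification risk of a target classifier $g$ over the Bayes classifier is
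\begin{equation}\label{eq:excess}
\mathcal E_t(g)=\frac12\int\big(|\eta(x)|-\eta(x)\,g(T(x))\big)\,d\mu(x).
\end{equation}

\paragraph{Optimal Transport Domain Adaptation.}
A learner receives the samples of Section~\ref{sec:main} and $n$ further independent labeled source samples. Following the scheme of \cite{flf}, we compute an estimate $\hat f$ of $\eta$ from the labeled samples and predict with
\[
\hat g_{\mathrm{ot}}=\operatorname{sign}(\hat f\circ\Got).
\]
A learner $\hat g$ is \emph{consistent on $\T$} if $\E\,\mathcal E_t(\hat g)\to0$ for every $(\mu,\eta)$ and every $T\in\T$. In the next theorem, $\hat f$ is any estimate with $\E\|\hat f-\eta\|_{L^1(\mu)}\to0$ for all $(\mu,\eta)$. Such estimates exist by Stone's theorem \cite{stone}.

\begin{theorem}\label{thm:consistent}
Suppose that $\T$ satisfies (H1), or that it consists of $C^1$ shifts and contains all linear Monge mappings. The following are equivalent:
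\begin{enumerate}
\item[(i)] some learner is consistent on $\T$;
\item[(ii)] every member of $\T$ is a Monge mapping;
\item[(iii)] $\hat g_{\mathrm{ot}}$ is consistent on $\T$.
\end{enumerate}
If they fail, there are a source problem with deterministic labels and two shifts in $\T$ such that, for every $n$, every learner has expected target error at least $1/5$ under one of the two shifts.
\end{theorem}

\paragraph{Generalization bounds for finite samples.}
For $M>0$, let $\mathcal P_M$ be the set of source problems in which $\eta$ is Lipschitz with constant $M/r(\mu)$.

\begin{theorem}\label{thm:da}
For every $(\mu,\eta)\in\mathcal P_M$ and every shift $T$ with $\kappa(T)<\infty$,
\begin{equation}\label{eq:daupper}
\E\,\mathcal E_t(\hat g_{\mathrm{ot}})\le\E\|\hat f-\eta\|_{L^1(\mu)}+M\sqrt{2\kappa(T)}\;w_n+4\kappa(T)\,M\rho(T).
\end{equation}
If $\T$ satisfies (H1) or (H2), then for every $n$ and every learner $\hat g$, even one that is given $(\mu,\eta)$,
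\begin{equation}\label{eq:dalower}
\sup_{T\in\T}\ \sup_{(\mu,\eta)\in\mathcal P_M}\E\,\mathcal E_t(\hat g)\geq\frac{1\wedge M\rho(\T)}{50}.
\end{equation}
\end{theorem}

For nearest neighbor regression with a suitable number of neighbors, the first term of \eqref{eq:daupper} tends to zero uniformly on $\mathcal P_M$ \cite[Chapter 6]{gkkw}. For bounded condition numbers, the price of having no target labels is therefore of order $1\wedge M\rho(\T)$. It does not depend on the distance between the domains.

\section{Examples}
\label{sec:ex}

\paragraph{A shear in an unknown direction.}
Let
\[
B=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
U=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
B'=UBU=\begin{pmatrix}2&-1\\1&0\end{pmatrix}.
\]
Put equal masses on $\pm(1,0)$, labeled $+1$, and on $\pm(0,1)$, labeled $-1$. The shear $B$ and its mirror image $B'$ both send this source onto $\{\pm(1,0),\pm(2,1)\}$. They give opposite labels to every target point.

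\paragraph{Convolutional mappings between images.}
For a circular convolution with nonvanishing frequency response $(h_j)$, the factors $P$ and $O$ have responses $|h_j|$ and $h_j/|h_j|$. Thus $\rho=\max_j\big|h_j/|h_j|-1\big|$ measures the phase distortion of the filter. It vanishes for the convolutional Monge mappings of \cite{flf}, and \eqref{eq:upper} bounds the effect of an asymmetric blur.

\paragraph{Two successive shifts.}
Compositions of two linear Monge mappings form an isotropic model. None is reversing, since $A_2A_1$ has positive eigenvalues. The product is symmetric only if $A_1$ and $A_2$ commute. By Theorem~\ref{thm:consistent}, no learner is consistent on this model, although each step is identifiable when the intermediate distribution is observed.

\section{Conclusion}

We have shown that the principle of least effort in OTDA follows from weaker requirements. Among models without preferred coordinates, and among smooth extensions of the linear model, adaptation is possible exactly when OT achieves it, up to the sign convention. When it is impossible, OT still comes within a dimension-free factor of the best achievable error.

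Three questions remain open here: the sharp dependence on $\kappa$, the validity of Theorem~\ref{thm:mirror} for arbitrary homeomorphisms, and the corresponding results for smaller symmetry groups such as those of images.

\section{Proofs}
\label{sec:proofs}

We use four standard facts.
\begin{enumerate}
\item[(F1)] A shift $T$ is differentiable almost everywhere. Wherever $DT(x)$ exists it is invertible, and $T^{-1}$ has derivative $DT(x)^{-1}$ at $T(x)$.
\item[(F2)] If $S=T'^{-1}\circ T$ preserves $\mu$, then $T_\#\mu=T'_\#\mu$. In particular, if $S$ has a periodic point that is not fixed, the uniform measure on its orbit shows that $T$ and $T'$ are confounded.
\item[(F3)] The model of all Monge mappings is identifiable. Indeed, let $T=\nabla\varphi$ and a Monge mapping $T'$ both send $\mu$ to $\nu$. The Fenchel--Young inequality gives
\[
\int\langle x,T'(x)\rangle\, d\mu\le\int\varphi\,d\mu+\int\varphi^*\,d\nu=\int\langle x,T(x)\rangle\, d\mu .
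\]
By symmetry there is equality, so $T'(x)\in\partial\varphi(x)=\{T(x)\}$ for $\mu$-almost every $x$.
\item[(F4)] A locally Lipschitz field $V$ on a ball, or on $\R^d$, with almost everywhere skew-symmetric Jacobian is affine. This follows from the distributional identity $\partial_j\partial_kV_i=\partial_jH_{ik}+\partial_kH_{ij}-\partial_iH_{jk}$, where $H$ is the symmetric part of $DV$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:mirror}}

A mirror image of a Monge mapping is a Monge mapping, so (a) and (b) exclude each other by (F3). If $-T$ is a Monge mapping, its potential is strictly convex by injectivity, so $T$ is reversing. The statement on models therefore follows from the alternative and (F3). It remains to show that (a) holds whenever (b) fails.

\begin{lemma}\label{lem:swap}
If a shift $T$ is neither strictly monotone nor reversing, it has a mirror image $T'$ such that $T'^{-1}\circ T$ exchanges two distinct points.
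\end{lemma}
\begin{proof}
The set of pairs $x\neq x'$ is connected because $d\geq2$. Hence $\langle T(x)-T(x'),x-x'\rangle=0$ for one such pair. Let $\sigma$ be the reflection exchanging $x$ and $x'$. The points $T(x)$ and $T(x')$ lie in a common hyperplane orthogonal to $x-x'$; let $\sigma'$ be the reflection in it. Then $T'=\sigma'T\sigma$ satisfies $T'(x)=T(x')$ and $T'(x')=T(x)$.
\end{proof}

Assume from now on that (b) fails. Both (a) and (b) are unchanged when $T$ is replaced by $-T$, so by Lemma~\ref{lem:swap} we may assume that $T$ is strictly monotone.

\subsubsection{A sequence of signs attached to $T$}

We use the classical method for finding symmetric periodic orbits of a product of two involutions \cite{devog}. Let $\Omega$ be the connected set of triples $(x,e,\varepsilon)$ with $x\in\R^d$, $\|e\|=1$ and $\varepsilon>0$. For such a triple, let $\sigma$ and $\sigma'$ be the reflections in the hyperplanes orthogonal to $e$ through $x$ and through $T(x)+\varepsilon e$, respectively. Set
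\[
J=T^{-1}\sigma'T,\qquad S=\sigma J=(\sigma'T\sigma)^{-1}T .
\]
Both $\sigma$ and $J$ are involutions, so $\sigma S^k=S^{-k}\sigma$. Since $\sigma x=x$ and $Jx\neq x$, we have $Sx\neq x$. For $k\geq0$ define the continuous function
\[
\Psi_k(x,e,\varepsilon)=\varepsilon-\langle T(S^kx)-T(x),e\rangle .
\]
If $\Psi_k=0$, then $\sigma'$ fixes $T(S^kx)$, so $J$ fixes $S^kx$. It follows that
\[
S^{k+1}x=\sigma S^kx=S^{-k}x .
\]
Then $x$ is periodic and not fixed, and (F2) gives (b). Therefore $\Psi_k$ never vanishes, and \emph{its sign is constant on $\Omega$}.

\subsubsection{Computing the signs}

Let $B=DT(x)$ exist, fix $e$, and put $U=I-2ee^\top$. As $\varepsilon\to0$, the maps $h\mapsto(S(x+\varepsilon h)-x)/\varepsilon$ converge locally uniformly to
\[
h\mapsto UB^{-1}(UBh+2e)=U\big(h+2(1-\langle Bh,e\rangle)B^{-1}e\big).
\]
Their iterates converge as well. Let $(h_k)$ be the orbit of $h_0=0$ under the limit map, and set
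\[
u_k=-\langle h_k,e\rangle,\qquad v_k=1-\langle Bh_k,e\rangle .
\]
Then $\Psi_k/\varepsilon\to v_k$. The formula for the limit map gives
\[
u_{k+1}+u_k=2\langle B^{-1}e,e\rangle\,v_k,\qquad
v_{k+1}+v_k=2\langle Be,e\rangle\,u_{k+1}.
\]
Define
\[
q=q(x,e)=\langle Be,e\rangle\langle B^{-1}e,e\rangle,
\]
which is nonnegative by monotonicity. Eliminating $u_k$ yields
\[
v_0=1,\qquad v_1=4q-1,\qquad v_{k+2}=(4q-2)v_{k+1}-v_k .
\]
Let $\psi=\arccos\sqrt{q\wedge1}\in[0,\pi/2]$. If $\psi=0$, the sequence $(v_k)$ is increasing and positive. If $\psi>0$, then $v_k=\sin((2k+1)\psi)/\sin\psi$.

We claim that $\psi$ takes the same value at all points of differentiability and in all directions. Suppose that two choices give angles $\psi>\psi'$ and sequences $(v_k)$ and $(v'_k)$. Since the sign of $\Psi_k$ is constant, $v_kv'_k\geq0$ for all $k$. Hence
\[
a_k=\begin{cases}\sin((2k+1)\psi)&\text{if }\psi'=0,\\
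\sin((2k+1)\psi)\,\sin((2k+1)\psi')&\text{if }\psi'>0\end{cases}
\]
is nonnegative. It is a trigonometric polynomial in $k$ with frequencies among $\pm2(\psi\pm\psi')$. As $0<\psi\pm\psi'<\pi$, its Ces\`aro mean is zero. Since $0\le a_k^2\le a_k$, the mean of $a_k^2$ is zero too. But that mean is the sum of the squared moduli of the coefficients, once frequencies are grouped modulo $2\pi$. It is positive because $a_0>0$. This contradiction proves the claim. Call the common value $\psi_0$.

\subsubsection{The case $\psi_0=0$}

Write $B=H+K$ with $H$ symmetric and $K$ skew-symmetric. Here $q\geq1$ in every direction, so $H$ is positive definite. The symmetric part of $B^{-1}$ is
\[
B^{-1}HB^{-\top}=(H+K^\top H^{-1}K)^{-1}.
\]
Summing $q\geq1$ over an orthonormal eigenbasis of $H$ gives
\[
d\le\tr\big(H(H+K^\top H^{-1}K)^{-1}\big).
\]
The right-hand side is less than $d$ unless $K=0$. Thus $DT$ is symmetric positive definite almost everywhere, and (a) holds.

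\subsubsection{The case $\psi_0>0$ is impossible}

At each point of differentiability we now have the polynomial identity
\[
\langle He,e\rangle\,\langle B^{-1}HB^{-\top}e,e\rangle=\cos^2(\psi_0)\,\|e\|^4,\qquad e\in\R^d .
\]
If $\cos\psi_0=0$, one factor vanishes identically and $H=0$. Otherwise $H$ is a multiple of $I$, because $\|e\|^2$ is irreducible over $\R$ when $d\geq2$. In both cases
\[
\partial_iT_j+\partial_jT_i=2s\,\delta_{ij}
\]
almost everywhere, for a locally bounded function $s\geq0$. Applying $\partial_i\partial_j$ with $i\ne j$ gives $\partial_i^2s+\partial_j^2s=0$ in distributions. So $s$ is harmonic by Weyl's lemma, and constant by Liouville's theorem for nonnegative harmonic functions. By (F4) applied to $T(x)-sx$, we get $T(x)=Bx+b$ with $B=sI+K$. Moreover $K\neq0$, since $q<1$.

Write $B=PO$, so that $O\neq I$. Some unit eigenvector $e$ of $P$ satisfies $Oe\neq e$. Also $Oe\neq-e$, because $\langle Oe,Pe\rangle=\langle Be,e\rangle>0$. Hence $U=I-2ee^\top$ commutes with $P$ but not with $O$. The mirror image $T'(x)=UBUx+b$ satisfies
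\[
T'^{-1}\circ T=(UOU)^{-1}O .
\]
This is an orthogonal map other than the identity. It preserves the uniform measure on the unit ball and moves almost every point. So (b) holds, contrary to our assumption. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

By (F2) and (F3), it suffices to find a linear Monge mapping $T'$ such that $T'^{-1}\circ T$ has a periodic point that is not fixed.

\paragraph{Two elementary cases.}
Suppose that $u=x'-x$ and $v=T(x)-T(x')$ satisfy $\langle u,v\rangle>0$ for some $x,x'$. The matrix
\[
A=\frac{vv^\top}{\langle u,v\rangle}+I-\frac{uu^\top}{\|u\|^2}
\]
is positive definite and $Au=v$. With $T'(y)=T(x')+A(y-x)$, the map $T'^{-1}\circ T$ exchanges $x$ and $x'$.

Otherwise the symmetric part $H$ of $DT$ is positive semidefinite everywhere. Since $T$ is $C^1$ and not a Monge mapping, the skew-symmetric part $K$ is nonzero throughout some open ball. If $H=0$ on this ball, then $T$ is affine there by (F4), with $K$ constant and invertible. Let $x_*$ be the center and set $T'(x)=T(x_*)+(K^\top K)^{1/2}(x-x_*)$. The matrix $(K^\top K)^{-1/2}K$ is orthogonal with square $-I$, so $T'^{-1}\circ T$ has orbits of period four in the ball.

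\paragraph{A degenerate linear problem.}
In the remaining case there is a point where $B=DT=H+K$ has $H\neq0$ and $K\ne0$. After translations, this point is $0$ and $T(0)=0$. Choose $e_1$ with $He_1\neq0$ and $Ke_1\neq0$. Let $e_2=Ke_1-ce_1$, with $c$ chosen so that $\langle He_1,e_2\rangle=0$. Let $E$ be the matrix with columns $e_1,e_2$, let $V$ be its range, and put $C=E^\top BE$. Then
\[
C_{11}>0,\qquad C_{22}\geq0,\qquad C_{21}=-C_{12}=\|Ke_1\|^2>0,
\]
so $\det C>C_{11}C_{22}$.

For $a\in(0,\infty)^2$, the matrix $L_a=E\diag(a)E^\top B$ maps $\R^d$ into $V$. On $V$ it acts as $\diag(a)C$, with trace $a_1C_{11}+a_2C_{22}$ and determinant $a_1a_2\det C$. The map from $a$ to this pair is a local diffeomorphism in the region $a_1C_{11}>a_2C_{22}$. In that region, on the curve where the determinant equals one, the trace takes every value above
\[
2\sqrt{C_{11}C_{22}/\det C}<2 .
\]
So for a large integer $m$ there is $a^*$ in the region at which $L_{a^*}|_V$ has eigenvalues $e^{\pm2\pi i/m}$. Near $a^*$, the eigenvalue $\lambda(a)$ with positive imaginary part is a local diffeomorphism into $\mathbb C$.

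Fix $h^*\in V\setminus\{0\}$ and let $F(a,h)=L_a^mh-h$. Then $F(a^*,h^*)=0$, and we claim that $DF(a^*,h^*)$ is onto. Modulo $V$, the derivative in $h$ is $-I$. Near $a^*$, there are real-linear isomorphisms $\Theta_a:\mathbb C\to V$, smooth in $a$, that conjugate multiplication by $\lambda(a)$ to $L_a|_V$. Hence
\[
F(a,h^*)=\Theta_a\big[(\lambda(a)^m-1)\,\Theta_a^{-1}h^*\big],
\]
whose derivative at $a^*$ is onto $V$. This proves the claim.

\paragraph{Perturbation argument.}
On a suitable $d$-dimensional affine slice through $(a^*,h^*)$, the map $F$ is a local diffeomorphism. By stability of the Brouwer degree, any continuous map sufficiently close to $F$ on a small ball of this slice has a zero in that ball.

Let $T'_{a,\varepsilon}$ be the linear Monge mapping with matrix $(E\diag(a)E^\top+\varepsilon I)^{-1}$. As $\varepsilon\to0$,
\[
S_{a,\varepsilon}(h):=\varepsilon^{-1}\,(T'_{a,\varepsilon})^{-1}\big(T(\varepsilon h)\big)\longrightarrow L_ah
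\]
locally uniformly in $(a,h)$. For small $\varepsilon$ we thus find $(a,h)$, as close as we wish to $(a^*,h^*)$, with $S_{a,\varepsilon}^m(h)=h$. Since $L_{a^*}h^*\neq h^*$, we also have $S_{a,\varepsilon}(h)\neq h$. The point $\varepsilon h$ is the required periodic point. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\subsubsection{Bounding the error of $\Got$}

For $\rho(T)=0$ the argument reduces to the known stability argument for strongly convex potentials \cite{gigli,manole,bm}. We apply it to an approximate potential.

Write $\kappa,\rho,r$ for $\kappa(T),\rho(T),r(\mu)$, and center the ball containing the support of $\mu$ at the origin. The error $e_n$ never exceeds $2$, so we may assume that $\kappa\rho\le1/2$. Put
\[
\beta=\mathrm{Lip}(T),\qquad\alpha=\frac{\beta}{2\kappa},\qquad\omega=\beta\rho .
\]
Almost everywhere, $2\alpha I\preceq P\preceq\beta I$ and $\|DT-P\|\le\omega\le\alpha$. So the symmetric part of $DT$ lies between $\alpha I$ and $\beta I$, and its skew-symmetric part $K$ has norm at most $\omega$.

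Let $\varphi(x)=\int_0^1\langle T(tx),x\rangle\,dt$. If $T$ is smooth, differentiation gives
\[
T(x)-\nabla\varphi(x)=\int_0^12t\,K(tx)\,x\,dt,
\]
which has norm at most $\omega r$ on the ball. Integrating along a segment, for $x$ and $x+h$ in the ball we get
\begin{equation}\label{eq:bregman}
\frac\alpha2\|h\|^2-\omega r\|h\|\le\varphi(x+h)-\varphi(x)-\langle T(x),h\rangle\le\frac\beta2\|h\|^2+\omega r\|h\| .
\end{equation}
Mollification preserves the bounds on both parts of $DT$, so \eqref{eq:bregman} also holds for Lipschitz $T$.

Let $\tau$ be an optimal assignment of the $X_i$ to the $Z_j$, and let $\tau'$ be an optimal assignment of the $X_i$ to the $X_j'$. Set
\[
D^2=\frac1n\sum_j\|X_{\tau(j)}-X'_j\|^2,\qquad W^2=\frac1n\sum_j\|X_{\tau'(j)}-X'_j\|^2 .
\]
The permutation $\tau$ maximizes $\sum_j\langle Z_j,X_{\tau(j)}\rangle$, while $\sum_j\varphi(X_{\tau(j)})$ is the same for all permutations. Therefore $\tau$ minimizes
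\[
\sum_j\big[\varphi(X_{\tau(j)})-\varphi(X'_j)-\langle T(X'_j),X_{\tau(j)}-X'_j\rangle\big].
\]
Comparing with $\tau'$, and using \eqref{eq:bregman} and the Cauchy--Schwarz inequality, gives
\[
\frac\alpha2D^2-\omega rD\le\frac\beta2W^2+\omega rW .
\]
As $\beta\geq\alpha$, this implies $(D-\omega r/\alpha)^2\le(\omega r/\alpha+\sqrt{\beta/\alpha}\,W)^2$. Thus
\begin{equation}\label{eq:D}
D\le\frac{2\omega r}{\alpha}+\sqrt{\frac\beta\alpha}\;W=4\kappa\rho\, r+\sqrt{2\kappa}\,W .
\end{equation}
In the definition of $\Got(T(X))$, the test point $X$ plays the role of $X_n'$. The $X'_j$ are exchangeable and ties are broken uniformly, so
\begin{equation}\label{eq:exch}
\E\|\Got(T(X))-X\|^2=\E D^2\qquad\text{and}\qquad\Got(T(X))\sim\mu .
\end{equation}
Taking $L^2$ norms in \eqref{eq:D} proves \eqref{eq:upper}.

\subsubsection{Nearly circular orbits}

The lower bounds are trivial if $\rho(\T)=0$, so assume that $\rho(\T)>0$.

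\begin{lemma}\label{lem:orbit}
Assume (H1) or (H2), and let $0<s<\rho(\T)/\sqrt2$. There are $T,T'\in\T$, orthonormal vectors $e_1,e_2$, a point $x_*$ and an angle $\theta\in(0,\pi]$ with $2\sin(\theta/2)\geq s$ such that the following holds. For every $N$ and $\delta>0$ there are $\varepsilon>0$ and points $x_0,\dots,x_N$ with $T'(x_{k+1})=T(x_k)$ for $k<N$ and
\begin{equation}\label{eq:circle}
\Big\|\frac{x_k-x_*}{\varepsilon}-\cos(k\theta)e_1-\sin(k\theta)e_2\Big\|<\delta,\qquad0\le k\le N .
\end{equation}
\end{lemma}

\begin{proof}
Choose $T\in\T$ and a point $x_*$ where $B=DT(x_*)=PO$ satisfies $\|O-I\|>\sqrt2s$. We look for $T'\in\T$ such that $S=T'^{-1}\circ T$ fixes $x_*$ and has an orthogonal derivative $Q$ there, with $\|Q-I\|\geq s$.

Under (H2), take $T'(x)=T(x_*)+P(x-x_*)$. Its condition number is at most $\kappa(T)$, and $Q=O$.

Under (H1), suppose first that $T$ is not strictly monotone. The two-point orbit of Lemma~\ref{lem:swap} then proves the statement directly, with $\theta=\pi$ and $x_*$ replaced by its midpoint.

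Now suppose that $T$ is strictly monotone. If $O\zeta=\lambda\zeta$ with $\zeta\in\mathbb C^d\setminus\{0\}$, then $\zeta^*B\zeta=\lambda\,\zeta^*P\zeta$ has nonnegative real part. So $\operatorname{Re}\lambda\geq0$, and hence $|\operatorname{Im}\lambda|\geq|\lambda-1|/\sqrt2$. Since $O$ is normal, this gives
\[
\tfrac12\|O-O^\top\|>s .
\]
Work in an orthonormal eigenbasis of $P$, and let $U$ be diagonal with independent uniform signs. Then $\E[O-UOU]$ is the off-diagonal part of $O$, whose skew-symmetric part is $(O-O^\top)/2$. Hence $\|O-UOU\|>s$ for some $U$. By isotropy, the shift
\[
T'(x)=T(x_*)+U\big(T(x_*+U(x-x_*))-T(x_*)\big)
\]
belongs to $\T$. Since $U$ commutes with $P$, we have $DT'(x_*)=P\,UOU$. So $Q=(UOU)^{-1}O$ is orthogonal, and $\|Q-I\|=\|O-UOU\|>s$.

Write $\|Q-I\|=2\sin(\theta/2)$. By the normal form of orthogonal matrices, $Q^ke_1=\cos(k\theta)e_1+\sin(k\theta)e_2$ for some orthonormal $e_1,e_2$. The points $x_k=S^k(x_*+\varepsilon e_1)$ equal $x_*+\varepsilon Q^ke_1+o(\varepsilon)$, which gives \eqref{eq:circle} for small $\varepsilon$.
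\end{proof}

\subsubsection{Bounding $e_n^*(\T)$ from below}
\label{sec:coupling}

We use Le Cam's two-point method. Take the orbit of Lemma~\ref{lem:orbit} with $N>n+1$ and $\delta<s/2$, and set $\mu=\frac1N\sum_{k=1}^N\delta_{x_k}$. Then $r(\mu)\le\varepsilon(1+\delta)$.

Couple the experiments $(\mu,T)$ and $(\mu,T')$ as follows. They use the same source samples and the same internal randomness. For each target sample, and for the test point, draw $k$ uniformly in $\{1,\dots,N\}$. The unobserved source point is $x_k$ in the first experiment. In the second it is $x_{k+1}$ if $k<N$, and $x_1$ if $k=N$. Whenever $k<N$, the two observed target points coincide.

With probability at least $1-(n+1)/N$, the estimator therefore returns the same point in both experiments, while the correct answers are $x_k$ and $x_{k+1}$. The two squared errors then add up to at least
\[
\tfrac12\|x_{k+1}-x_k\|^2\geq\tfrac12\varepsilon^2(s-2\delta)^2 .
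\]
It follows that
\[
e_n^*(\T)^2\geq\Big(1-\frac{n+1}N\Big)\frac{(s-2\delta)^2}{4(1+\delta)^2}.
\]
Letting $\delta\to0$, $N\to\infty$ and $s\to\rho(\T)/\sqrt2$ proves \eqref{eq:lower}. Since $8\sqrt2<12$, \eqref{eq:oracle} follows.

Condition \eqref{eq:circle} is open in $x_0$. We may thus draw $x_0$ uniformly from a small ball, independently for each sample, and use $x_k=(T'^{-1}\circ T)^kx_0$. The argument is unchanged, and $\mu$ then has a density. \qed

\subsection{Proof of Proposition \ref{prop:affine}}

Let $B=PO$ and $A$ be the matrices of $T$ and $T_0$, and let $\Sigma$ be the covariance of $\mu$. Since $A\Sigma A=B\Sigma B^\top$, the matrix $Q=\Sigma^{-1/2}A^{-1}B\Sigma^{1/2}$ is orthogonal. Both mappings send the mean of $\mu$ to the same point, so
\[
\E\|T_0^{-1}(T(X))-X\|^2=\tr\big(\Sigma^{1/2}(Q-I)(Q-I)^\top\Sigma^{1/2}\big)\le\|Q-I\|^2\,r(\mu)^2 .
\]
Each eigenvalue $\lambda$ of $Q$ satisfies $B\zeta=\lambda A\zeta$ for some $\zeta\neq0$. Hence $\lambda=z/|z|$, where $z=\zeta^*B\zeta/\zeta^*P\zeta$. We have $|z-1|\le\kappa(T)\rho(T)$, so $|\lambda-1|\le2|z-1|\le2\kappa(T)\rho(T)$. As $Q$ is normal, the same bound holds for $\|Q-I\|$. \qed

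\subsection{Proof of Theorem \ref{thm:consistent}}

Let $X^*=\Got(T(X))$. By \eqref{eq:exch} it has law $\mu$, and it is independent of $\hat f$. When the prediction differs from the sign of $\eta(X)$, we have $|\eta(X)|\le|\hat f(X^*)-\eta(X)|$. So \eqref{eq:excess} gives
\begin{equation}\label{eq:transfer}
\E\,\mathcal E_t(\hat g_{\mathrm{ot}})\le\E\|\hat f-\eta\|_{L^1(\mu)}+\E|\eta(X^*)-\eta(X)| .
\end{equation}

\paragraph{(ii) implies (iii).}
Let $T=\nabla\varphi$ be a Monge mapping. Since $T$ and $T^{-1}$ are locally Lipschitz, \eqref{eq:bregman} holds on a ball containing the support of $\mu$, with $\omega=0$ and some $0<\alpha\le\beta$. The first inequality in \eqref{eq:D} then gives $\E\|X^*-X\|^2\to0$. For every continuous $\tilde\eta$,
\[
\E|\eta(X^*)-\eta(X)|\le2\|\eta-\tilde\eta\|_{L^1(\mu)}+\E|\tilde\eta(X^*)-\tilde\eta(X)| ,
\]
and the last term tends to zero. Continuous functions are dense in $L^1(\mu)$, so the right-hand side of \eqref{eq:transfer} tends to zero. Clearly (iii) implies (i).

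\paragraph{(i) implies (ii).}
If (ii) fails, Theorem~\ref{thm:mirror} or Theorem~\ref{thm:linear} provides $T,T'\in\T$ that are confounded on a source $\mu$. The map $S=T'^{-1}\circ T$ moves $\mu$-almost every point. Take a grid so fine that $X$ and $SX$ lie in different cells with probability at least $4/5$. Averaging over independent uniform labels of the cells, we find $\eta:\R^d\to\{-1,1\}$ with $\mu(\eta\neq\eta\circ S)\geq2/5$.

The data have the same law under $T$ and $T'$. The label of the target point $T(x)$ is $\eta(x)$ in the first case and $\eta(Sx)$ in the second. The two expected errors of any learner therefore add up to at least $2/5$ for every $n$, while both Bayes risks are zero. \qed

\subsection{Proof of Theorem \ref{thm:da}}

The bound \eqref{eq:daupper} follows from \eqref{eq:transfer} and \eqref{eq:upper}.

For \eqref{eq:dalower}, use the source and the coupling of Section~\ref{sec:coupling}. Let $m=\lfloor\pi/\theta\rfloor$, so that $\pi/2<m\theta\le\pi$ and $1\le m\le\pi/s$. For $h\in\R^d$, write $\langle h,e_1\rangle+i\langle h,e_2\rangle=\ell e^{i\gamma}$ with $\ell\geq0$. For a phase $\chi$, the function
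\[
g_\chi(h)=(\ell\wedge1)\cos(m\gamma+\chi)
\]
is $m$-Lipschitz. Put
\[
a=1\wedge\frac Mm,\qquad\eta_\chi(x)=\frac a{1+\delta}\;g_\chi\Big(\frac{x-x_*}\varepsilon\Big).
\]
Then $(\mu,\eta_\chi)\in\mathcal P_M$. By \eqref{eq:circle}, the values $\eta_k=\eta_\chi(x_k)$ converge to $a\cos(km\theta+\chi)$ as $\delta\to0$, uniformly in $k$ and $\chi$.

With probability at least $1-n/N$, the learner returns the same classifier in both experiments. For $1\le k<N$, the target regression function at $T(x_k)$ equals $\eta_k$ in the first experiment and $\eta_{k+1}$ in the second. By \eqref{eq:excess}, the two expected excess risks add up to at least
\[
\Big(1-\frac nN\Big)\frac1{2N}\sum_{k=1}^{N-1}\big(|\eta_k|+|\eta_{k+1}|-|\eta_k+\eta_{k+1}|\big).
\]
Average over a uniform phase $\chi$, using that $|\cos|$ has mean $2/\pi$. Then let $\delta\to0$ and $N\to\infty$. The supremum in \eqref{eq:dalower} is at least
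\[
\frac a\pi\Big(1-\cos\frac{m\theta}2\Big)\geq\frac{1-2^{-1/2}}\pi\Big(1\wedge\frac{Ms}\pi\Big).
\]
Finally let $s\to\rho(\T)/\sqrt2$, and note that $(1-2^{-1/2})/(\sqrt2\,\pi^2)>1/50$. \qed

\end{document}
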